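# Steering the Consensus Value by Jamming under Randomized Transmission Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value on which a multi-agent system agrees under jamming is studied. The $n$ agents use ternary control and attempt to communicate once per time slot, at independent uniformly distributed instants. A causal attacker can only block the whole channel, for a fraction $\rho$ of the time plus a fixed burst allowance. For common slots and hold times, and in the limit of small consensus tolerance, we show that the values enforceable with a large enough allowance form an interval. Its size depends on what the attacker hears. An attacker who hears only attempt times cannot move the value from the midpoint of the initial range. One who also reads the senders of unblocked attempts is confined to the middle third of the range, and controls all of it if $\rho\ge n/(n+1)$. One who identifies every sender controls the whole range if and only if $\rho\ge1/2$. For this last attacker and $\rho<1/2$, we find the best inner and outer bounds valid for all connected graphs and initial states, and the exact interval for complete graphs. Finally, among protocols with independent agents, independent identically distributed slots and constant mean attempt rates, only Poisson protocols cannot be steered by the latter two attackers.

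## 1 Introduction

Multi-agent systems often coordinate over a shared wireless channel, which is easy to jam. Jamming is usually regarded as a threat to availability, while control over the outcome is associated with stronger attacks. For instance, an attacker who takes over one agent of a linear consensus network can lead the others to any value by holding that agent's state fixed (Pasqualetti et al., 2012; see also Yan et al., 2020, and Pirani et al., 2022). For linear averaging, Fagnani and Zampieri (2009) studied how random packet losses affect the agreed value. Khanafer et al. (2013) considered an adversary who slows convergence by breaking selected links.

The ternary control approach of De Persis and Frasca (2013) was analyzed under jamming by Senejohnny et al. (2018), with bounds on both the duration and the frequency of attacks. Cetinkaya et al. (2020) removed the frequency bound by letting each agent transmit at a uniformly random instant of every slot. They proved almost sure practical consensus under deterministic attacks and under a communication-aware attack. These works show that the agents agree, but they locate the agreed value no more precisely than within the initial range. For the ideal flow $\dot x=\mathrm{sign}(-Lx)$, without sampling or attacks, Cortés (2006) showed that the value is the midpoint of that range.

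We ask whether the jammer can choose the value. One might expect not, since it alters no data, blocks all links together, and cannot foresee any attempt. However, an agent that has been silent for most of a slot is about to transmit, whereas one that has already transmitted is not. An attacker who can tell them apart can slow down one agent more than the others.

We study the protocol of Cetinkaya et al. (2020) with common slots and hold times as the consensus tolerance tends to zero. The attacker's burst allowance may be large, but it stays fixed in this limit. We characterize the enforceable values on every connected graph and obtain three different answers.

* An attacker who hears only attempt times can enforce only the midpoint. This covers both attacks of Cetinkaya et al. (2020).
* An attacker who also reads the senders of unblocked attempts can enforce at most the middle third of the range, and all of it when the duration ratio $\rho$ is at least $n/(n+1)$.
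* An attacker who identifies all senders can enforce the whole range exactly when $\rho\ge1/2$.

In the last two cases, a small $\rho$ already produces a displacement of order $\sqrt\rho$. We also determine which protocols in a natural class are immune.

Our analysis uses a fluid limit, in the spirit of queueing theory (Dai, 1995), to turn the attack into a deterministic choice of agent speeds. The achievable speeds are studied with an exchangeability argument, a Neyman–Pearson argument, and the Margulis–Russo formula (Russo, 1981). The immunity of Poisson protocols is an instance of the principle that Poisson arrivals see time averages (Wolff, 1982). Its converse rests on the theorem of Watanabe (1964); related converses in queueing are discussed by Melamed and Whitt (1990).

Section 2 formulates the problem, and Section 3 characterizes the enforceable values. Section 4 treats the three attackers, and Section 5 the immune protocols. Numerical examples and conclusions follow in Sections 6 and 7.

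We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $|S|$ for Lebesgue measure. The largest and smallest entries of a vector $z$ are $\overline z$ and $\underline z$.

## 2 Consensus Values Under Jamming Attacks

Consider $n\ge2$ agents with dynamics $\dot x_i=u_i$ on a connected undirected graph with Laplacian $L$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and
$$\mathrm{ave}_i(x)\triangleq\sum_{j\in\mathcal N_i}(x_j-x_i).$$
The initial state $\xi=x(0)$ is not a multiple of $\mathbf 1$. We set
$$y_0\triangleq\tfrac12(\overline\xi+\underline\xi),\qquad R\triangleq\tfrac12(\overline\xi-\underline\xi),\qquad \mathcal M(\beta)\triangleq[y_0-\beta R,\ y_0+\beta R].$$
Thus $\mathcal M(1)$ is the initial range and $\mathcal M(1/3)$ is its middle third.

### 2.1 Communication Protocols and Ternary Control

Time is divided into slots. After dividing time and state by the slot length, the slots are $[k,k+1)$, $k=0,1,\dots$

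**Definition 2.1.** A *protocol* gives each agent a random finite set of attempt times in each slot. These sets are independent across agents and slots. For each agent they are identically distributed up to a time shift, and their size has finite variance. The expected number of attempts of agent $i$ in any interval $I$ is $\mu_i|I|$, where $\mu_i>0$.

In the *uniform protocol*, each set is one uniformly distributed point. In a *Poisson protocol*, the attempts of every agent $i$ form a Poisson process of rate $\mu_i$.

Fix a tolerance $\varepsilon>0$ and hold times
$$T_i=T/\mu_i,\qquad 0<T_i<\min\{1,\varepsilon/(2d_i)\}.\tag{1}$$
The common factor $T$ gives all agents the same nominal speed. Limits $\varepsilon\to0$ are taken along any choice $T=T(\varepsilon)$ satisfying (1), with the graph, the protocol and $\xi$ fixed.

An attempt of agent $i$ at time $s$ is *successful* if it is not jammed. It is *effective* if in addition $|\mathrm{ave}_i(x(s))|\ge\varepsilon$. If the latest effective attempt $s\le t$ satisfies $t<s+T_i$, then $u_i(t)=\mathrm{sign}(\mathrm{ave}_i(x(s)))$. Otherwise $u_i(t)=0$. For the uniform protocol, this is the system of Cetinkaya et al. (2020) with common slots and hold times.

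We recall the basic estimate of that work. Since $\mathrm{ave}_i$ changes at rate at most $2d_i$,
$$u_i(t)\,\mathrm{ave}_i(x(t))\ge\alpha|u_i(t)|,\qquad \alpha\triangleq\min_i(\varepsilon-2d_iT_i)>0.\tag{2}$$
Hence $\overline x$ is nonincreasing and $\underline x$ is nondecreasing, which we call *range monotonicity*. With $V(x)\triangleq\frac12x^{\mathrm T}Lx$, (2) also gives
$$\int_0^\infty\sum_i|u_i(t)|\,dt\le V(\xi)/\alpha.\tag{3}$$
Therefore $x^*\triangleq\lim_{t\to\infty}x(t)$ exists under every attack.

### 2.2 Jamming Attacks

An attack is a left-continuous signal $J(t)\in\{0,1\}$ with finitely many switches in bounded intervals. An attempt at time $t$, by any agent, fails exactly when $J(t)=1$.

The attacker knows the graph, the protocol, $\xi$, $\varepsilon$ and $T$. The value $J(t)$ is a measurable function of $t$, an independent random seed, and a *record* of the attempts made strictly before $t$.

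**Definition 2.2.** An attack is of

* *type A* (timing-aware) if the record contains only the times of the attempts;
* *type B* (header-aware) if it also contains the senders of the successful attempts;
* *type C* (sender-aware) if it contains the times and senders of all attempts.

Each type includes the preceding ones. Both strategies of Cetinkaya et al. (2020) are of type A; the left endpoints of their closed attack intervals almost surely contain no attempt. A type B attacker can reconstruct $x(t)$, so observing the states would give it nothing more.

We keep the duration constraint of that work. For $\kappa\ge0$ and $\rho\in(0,1)$, a *$(\kappa,\rho)$-attack* satisfies, on every sample path,
$$\int_s^tJ(t')\,dt'\le\kappa+\rho(t-s),\qquad 0\le s\le t.\tag{4}$$

**Definition 2.3.** Let $X\in\{\mathrm A,\mathrm B,\mathrm C\}$. A value $y$ is *enforceable* by type $X$ at ratio $\rho$ if for every $\eta>0$ there is $\kappa$ such that
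$$\lim_{\varepsilon\to0}\ \sup\ \mathbb P\big[\|x^*-y\mathbf 1\|\le\eta\big]=1,$$
where the supremum is over $(\kappa,\rho)$-attacks of type $X$.

## 3 Characterization of Enforceable Values

### 3.1 Limit Dynamics

Let $\phi_i(k)$ be the number of successes of agent $i$ in slot $k$, divided by $\mu_i$. A *rule* is an attack on a single slot, not subject to (4). Its *speed vector* and *cost* are
$$v\triangleq\mathbb E[\phi(0)]\in[0,1]^n,\qquad c\triangleq\mathbb E\int_0^1J(t)\,dt.$$
Let $\mathcal S_X$ be the closure of the set of pairs $(v,c)$ of type $X$ rules. This set is compact and contains $(\mathbf 1,0)$. It is convex because rules can be chosen at random. Define
$$\mathcal R_X\triangleq\{v:(v,c)\in\mathcal S_X\text{ for some }c\le\rho\}.$$

For a measurable function $v(\cdot)$ with values in $[0,1]^n$, the *limit system* is
$$|\dot z_i|\le v_i,\qquad \dot z_i=v_i\,\mathrm{sign}(\mathrm{ave}_i(z))\ \text{ whenever }\mathrm{ave}_i(z)\ne0.\tag{5}$$
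A solution is a Lipschitz, range-monotone path with $z(0)=\xi$ that satisfies (5) almost everywhere.

We also need approximate solutions. Let $w$ be a continuous, componentwise nondecreasing function and let $\delta\ge0$. A *$(w,\delta)$-path* is a continuous, range-monotone path from $\xi$ such that, for all $i$, all $\tau<\tau'$ and both signs,
$$|z_i(\tau')-z_i(\tau)|\le w_i(\tau')-w_i(\tau),\tag{6}$$
$$\pm\big(z_i(\tau')-z_i(\tau)\big)\ge w_i(\tau')-w_i(\tau)-\delta\quad\text{if }\pm\mathrm{ave}_i(z)>\delta\text{ on }[\tau,\tau'].\tag{7}$$
Writing $\int v$ for $\tau\mapsto\int_0^\tau v$, the solutions of (5) are exactly the $(\int v,0)$-paths.

**Lemma 3.1.** *The following hold on every interval $[0,H]$.*

*(i) System (5) has a unique solution $z$.*

*(ii) If $w^{m}\to\int v$ uniformly and $\delta_m\to0$, then any sequence of $(w^m,\delta_m)$-paths converges uniformly to $z$.*

*(iii) For almost every $\tau$ with $\overline z>\underline z$, there are agents $i,j$ such that $z_i=\overline z$, $z_j=\underline z$, $\dot{\overline z}=\dot z_i=-v_i$ and $\dot{\underline z}=\dot z_j=v_j$.*

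The proof is in Appendix A.

To connect (5) with the actual system, let $E_i$ be the union of the intervals $[s,s+T_i)$ over the successful attempts $s$ of agent $i$. Put $w_i^\varepsilon(\tau)\triangleq|E_i\cap[0,\tau/T]|$.

**Lemma 3.2.** *The path $\tau\mapsto x(\tau/T)$ is a $(w^\varepsilon,\varepsilon)$-path. Moreover, for every $H$,*
$$\sup_{\tau\le H}\Big\|w^\varepsilon(\tau)-T\sum_{k<\tau/T}\phi(k)\Big\|\to0$$
*in probability as $\varepsilon\to0$, uniformly over all attacks.*

The proof is in Appendix B.

### 3.2 Enforceability Analysis

Let $\mathcal I_X$ be the closure of the set of $y$ for which some measurable $\mathcal R_X$-valued function drives (5) to $y\mathbf 1$ in finite time. Let $\mathcal F_k$ be generated by the seed and by the times and senders of all attempts before time $k$.

**Theorem 3.3.** *For every protocol and type $X$, the set $\mathcal I_X$ is a closed interval with $y_0\in\mathcal I_X\subseteq\mathcal M(1)$, and all its points are enforceable.*

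*Suppose in addition that for every $\kappa$ there are $\gamma\in\mathbb N$ and $q>0$ such that all $(\kappa,\rho)$-attacks of type $X$ satisfy*
$$\mathbb E\Big[\sum_{l=k}^{k+\gamma-1}\phi_i(l)\,\Big|\,\mathcal F_k\Big]\ge q\gamma\quad\text{for all }i,k.\tag{8}$$
*Then, for every $\kappa$ and $\eta>0$, with the supremum over these attacks,*
$$\lim_{\varepsilon\to0}\ \sup\ \mathbb P\Big[\min_{y\in\mathcal I_X}\|x^*-y\mathbf 1\|>\eta\Big]=0.\tag{9}$$
*In particular, under (8), $\mathcal I_X$ is exactly the set of enforceable values.*

**Proof.** Range monotonicity gives $\mathcal I_X\subseteq\mathcal M(1)$. By Lemma 3.1(iii), $v\equiv\mathbf 1$ yields $y_0$.

Take two speed functions that reach consensus by time $H$, and redefine both as $\mathbf 1$ after $H$. Every convex combination of them reaches consensus by time $H+R$. By Lemma 3.1(ii), the value is continuous in the mixing weight. Hence $\mathcal I_X$ is an interval.

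The enforceable values form a closed set, so it suffices to enforce a value $y$ that is reached at some time $H$ by some $v(\cdot)$. By averaging over short intervals, we approximate $\int v$ uniformly using a piecewise constant $\mathcal R_X$-valued function. Each of its finitely many values can be approximated by the speed vector of a rule with cost strictly below $\rho$, by mixing with the rule that never jams.

Group the slots into blocks of $K$. In a block starting at time $t$, use the rule assigned to $\tau=Tt$, independently in each slot. Stop jamming for the rest of the block if, at the start of a slot, more than $\rho K-1$ has been spent in that block. Each block then contains at most $\rho K$ jamming time, so (4) holds with $\kappa=2K$.

By the law of large numbers, the probability of stopping early in a block tends to zero as $K\to\infty$. Thus the mean speed vector of a block tends to that of its rule. Let $\tilde v$ be the piecewise constant function formed by these block means. By Lemma 3.1(ii), we can fix the approximations and $K$ so that the solution for $\tilde v$ is within $\eta/2$ of $y\mathbf 1$ at time $H$.

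The blocks are independent. Hence the law of large numbers and Lemma 3.2 give $w^\varepsilon\to\int\tilde v$ uniformly on $[0,H]$, in probability. By Lemma 3.1(ii), $\|x(H/T)-y\mathbf 1\|\le\eta$ with probability tending to one. Range monotonicity extends this bound to $x^*$.

To prove (9), fix $\kappa$ and let $H\triangleq R/q$. Let $\chi(k)$ be the jamming time in slot $k$, and set
$$(\hat v(k),\hat c(k))\triangleq\mathbb E[(\phi(k),\chi(k))\mid\mathcal F_k].$$
With the past frozen, the attack in slot $k$ is a rule of type $X$. Therefore $(\hat v(k),\hat c(k))\in\mathcal S_X$ almost surely.

Consider $T$ times the partial sums of $(\phi(k),\chi(k))$ up to slot $H/T$. By Doob's inequality, replacing the terms by their conditional expectations causes a maximal error of order $\sqrt T$ in $L^2$, uniformly over attacks. The same holds when the terms are the sums of $\phi$ over successive groups of $\gamma$ slots.

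Suppose (9) fails along a sequence of tolerances and attacks. For each member of the sequence, we can then pick one outcome in the event in (9), in such a way that these errors and the error in Lemma 3.2 tend to zero. The functions
$$\tau\mapsto\int_0^\tau(\hat v,\hat c)(\lfloor\tau'/T\rfloor)\,d\tau'$$
are 1-Lipschitz, and their difference quotients lie in $\mathcal S_X$. A subsequence therefore converges uniformly on $[0,H]$ to some $\int(v,c)$ with $(v,c)\in\mathcal S_X$ almost everywhere.

Since $T\kappa\to0$, (4) gives $c\le\rho$. Similarly, (8) gives $v_i\ge q$. By Lemma 3.1(iii), the solution for $v$ satisfies $z(H)=y\mathbf 1$, and $y\in\mathcal I_X$. Since $w^\varepsilon\to\int v$, we get $x(H/T)\to y\mathbf 1$ and hence $x^*\to y\mathbf 1$. This contradicts the choice of outcomes. $\square$

The attacks constructed above can stop at time $H/T$. All later attempts then succeed, and the agents reach practical consensus as usual.

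The next lemma converts information about speeds into bounds on $\mathcal I_X$. It is stated for the upper endpoint. The lower endpoint is handled by replacing $\xi$ with $-\xi$.

**Lemma 3.4.** *Label the agents so that $\xi_1\ge\dots\ge\xi_n$.*

*(i) Let $p_2,\dots,p_n\ge0$ satisfy $v_{\sigma(1)}\ge\sum_{k\ge2}p_kv_{\sigma(k)}$ for all $v\in\mathcal R_X$ and all permutations $\sigma$. Then*
$$\max\mathcal I_X\le\frac{\xi_1+\sum_{k\ge2}p_k\xi_k}{1+\sum_{k\ge2}p_k}.$$
*In particular, if $v_i\ge\theta v_j$ for all $i,j$ and $v\in\mathcal R_X$, where $\theta\ge0$, then $\mathcal I_X\subseteq\mathcal M\big(\frac{1-\theta}{1+\theta}\big)$.*

*(ii) If $(\theta\nu,\nu,\dots,\nu)\in\mathcal R_X$ with $\nu>0$ and $\theta\in[0,1]$, then $y_0+\frac{1-\theta}{1+\theta}R\in\mathcal I_X$.*

**Proof.** (i) Let $z_{(1)}\ge\dots\ge z_{(n)}$ be the sorted states, and let $F\triangleq z_{(1)}+\sum_{k\ge2}p_kz_{(k)}$. At almost every time before consensus, choose a sorting permutation $\sigma$ for which $\sigma(1)$ is the top agent of Lemma 3.1(iii). Two Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. Hence
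$$\dot F=\dot z_{\sigma(1)}+\sum_{k\ge2}p_k\dot z_{\sigma(k)}\le-v_{\sigma(1)}+\sum_{k\ge2}p_kv_{\sigma(k)}\le0.$$
Comparing the initial and final values of $F$ proves the bound. For the special case, take $p_n=\theta$ and all other weights zero.

(ii) Use this vector as a constant speed function. Until consensus, (5) gives $z_1\ge\overline\xi-\theta\nu\tau$, while Lemma 3.1(iii) gives $\overline z\le\overline\xi-\theta\nu\tau$. So agent 1 stays on top, and $\underline z=\underline\xi+\nu\tau$. The two lines meet at the stated value. $\square$

## 4 Timing-Aware, Header-Aware and Sender-Aware Jamming

Throughout this section the protocol is uniform. The sets $\mathcal R_X$ are then invariant under permutations of the agents.

We parametrize a slot by the remaining time $r\in(0,1)$. Let $Y_i=Y_i(r)$ be the indicator that agent $i$ has not attempted before time $1-r$. For fixed $r$, the $Y_i$ are independent Bernoulli variables with mean $r$. For a given rule, write $f_i\triangleq1-v_i$ for the failure probability of agent $i$, and $\bar f\triangleq\frac1n\sum_if_i$.

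**Lemma 4.1.** *Every rule satisfies*
$$f_i=\mathbb E\int_0^1\frac{JY_i}{r}\,dr,\qquad v_i=\mathbb E\int_0^1\frac{(1-J)Y_i}{r}\,dr,\tag{10}$$
$$f_i\le\sqrt{2c},\qquad|\bar f-c|\le\frac{\pi}{2\sqrt n}.\tag{11}$$
*Moreover, (8) holds for all three types.*

**Proof.** Let $J'$ be the signal that the rule produces when the attempt of agent $i$ is deleted. It is independent of that attempt time, and it agrees with $J$ up to and including that time. Hence both sides of the first identity in (10) equal $\mathbb E\int_0^1J'$. The second identity follows in the same way.

For $\lambda>0$, (10) gives
$$f_i-\lambda c\le\int_0^1\max\{1-\lambda r,0\}\,dr\le\frac1{2\lambda}.$$
Optimizing over $\lambda$ proves the first bound in (11). For the second,
$$|\bar f-c|\le\int_0^1\mathbb E\Big|\frac{\sum_iY_i}{nr}-1\Big|\,dr\le\int_0^1\sqrt{\frac{1-r}{nr}}\,dr=\frac{\pi}{2\sqrt n}.$$

For (8) we use the late-attempt event of Cetinkaya et al. (2020). Let $\delta\triangleq(1-\rho)/2$ and take an integer $\gamma\ge(\kappa+1)/\delta$. With conditional probability $\delta^\gamma$, agent $i$ attempts in the last $\delta$ units of each of $\gamma$ successive slots. On this event, (4) shows that the integral of $(1-J)Y_i$ over these slots is at least $\gamma(1-\rho-\delta)-\kappa\ge1$. Since $1/r\ge1$, (10) yields (8) with $q=\delta^\gamma/\gamma$. $\square$

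Thus, in this section, $\mathcal I_X$ is the set of enforceable values and (9) holds.

### 4.1 Consensus Values Under Timing-Aware Attacks

**Theorem 4.2.** *Under the uniform protocol, $\mathcal I_{\mathrm A}=\{y_0\}$ for every $\rho\in(0,1)$.*

**Proof.** Exchanging the attempt times of two agents preserves their joint law and leaves a type A signal unchanged. So all entries of $v\in\mathcal R_{\mathrm A}$ are equal, and Lemma 3.4(i) applies with $\theta=1$. $\square$

By (9), $x^*\to y_0\mathbf 1$ in probability as $\varepsilon\to0$ under both attacks of Cetinkaya et al. (2020), when slots and hold times are common.

### 4.2 Consensus Values Under Header-Aware Attacks

A type B attacker can influence how many attempts get through, but it cannot choose who is next. This leads to two inequalities that do not involve the cost.

**Lemma 4.3.** *Every type B rule satisfies $v_i\ge v_j/2$ and $f_j^2\le\bar f$ for all $i,j$.*

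**Proof.** Let $S$ be the number of successes in the slot. Let $\mathcal G_m$ be generated by the seed and the record up to the $m$th success, including its time but not its sender. If $S<m$, the whole record is included.

On $\{S\ge m\}$, permuting the attempt times of the $n-m+1$ agents not yet named in the record preserves the law and leaves this information unchanged. Hence, given $\mathcal G_m$, the $m$th successful sender is uniform among those agents.

For $i\ne j$, each of the two agents is therefore equally likely to be the first of them to succeed. It follows that
$$v_i\ge\tfrac12\mathbb P[i\text{ or }j\text{ succeeds}]\ge v_j/2.$$

Next, let $M_m\triangleq n/(n-\min\{m,S\})$ if $j$ is not among the first $\min\{m,S\}$ successful senders, and $M_m\triangleq0$ otherwise. The uniformity gives $\mathbb E[M_m\mid\mathcal G_m]\le M_{m-1}$, so $\mathbb E[M_n]\le M_0=1$. When $j$ fails, $M_n(n-S)/n=1$. By the Cauchy–Schwarz inequality,
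$$f_j^2\le\mathbb E[M_n]\;\mathbb E[(n-S)/n]\le\bar f.\qquad\square$$

Call $\xi$ a *single-outlier state* if one agent is at $\overline\xi$ and all others are at $\underline\xi$. In limits $n\to\infty$ below, these two levels are fixed and the connected graphs are arbitrary.

**Theorem 4.4.** *Under the uniform protocol, for every connected graph and initial state,*
$$\mathcal M(\beta_{\mathrm B})\subseteq\mathcal I_{\mathrm B}\subseteq\mathcal M(1/3),\qquad\beta_{\mathrm B}\triangleq\frac{\sqrt\rho}{2+\sqrt\rho}.$$
*If $\rho\ge n/(n+1)$, then $\mathcal I_{\mathrm B}=\mathcal M(1/3)$. The constant $\beta_{\mathrm B}$ cannot be increased: for single-outlier states, $\max\mathcal I_{\mathrm B}\to y_0+\beta_{\mathrm B}R$ as $n\to\infty$.*

**Proof.** The outer bound follows from Lemmas 4.3 and 3.4(i) with $\theta=1/2$.

For the inner bound, let agent 1 be a top agent and fix $a\in(0,1)$. Leave the channel free until time $1-a$. If agent 1 has not been heard by then, jam until the last attempt of the slot. This rule has
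$$v_1=1-a,\qquad v_i=1-a^2\quad(i\ne1).$$
Its cost is at most $a^2$. The cost is also at most $n/(n+1)$, the expected time of the last attempt.

Lemma 3.4(ii), with $\theta=1/(1+a)$, yields the value $y_0+Ra/(2+a)$. We may always take $a=\sqrt\rho$. If $\rho\ge n/(n+1)$, we may let $a\to1$. Symmetry and the interval property give the inner bound and the equality.

Finally, put $\rho_n\triangleq\rho+\pi/(2\sqrt n)$. By Lemma 4.3 and (11), every $v\in\mathcal R_{\mathrm B}$ satisfies
$$v_j\ge1-\sqrt{\bar f}=\frac{1-\bar f}{1+\sqrt{\bar f}}\ge\frac{\sum_{i\ne j}v_i}{n(1+\sqrt{\rho_n})}.$$
So Lemma 3.4(i) applies with equal weights whose sum tends to $1/(1+\sqrt\rho)$. For single-outlier states, the resulting bound tends to $y_0+\beta_{\mathrm B}R$. $\square$

The inner bound does not require listening while jamming. Jamming to the end of the slot gives the same speeds at cost $a^2$.

### 4.3 Consensus Values Under Sender-Aware Attacks

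We first find the optimal attack when a top agent is adjacent to all others. Although the attacker may change its target over time, one threshold rule suffices in the limit system. Note that for $\rho<1/2$, all speeds in $\mathcal R_{\mathrm C}$ are positive by (11).

**Proposition 4.5.** *Under the uniform protocol, let $\rho<1/2$ and $\xi_1\ge\dots\ge\xi_n$, and define*
$$y^\sharp\triangleq\max_{v\in\mathcal R_{\mathrm C}}\ \min_{i\ge2}\ \frac{v_i\xi_1+v_1\xi_i}{v_i+v_1}.\tag{12}$$
*The maximum is attained by a rule of cost $\rho$ of the form*
$$J=1\iff Y_1=1\ \text{ and }\ \sum_{i\ge2}p_iY_i<1-\lambda r,\tag{13}$$
*with $p_i\ge0$ and $\lambda>0$. On every connected graph, $\max\mathcal I_{\mathrm C}\le y^\sharp$. Equality holds if agent 1 is adjacent to all other agents.*

**Proof.** *Step 1: multipliers.* Write $y=y^\sharp$, so that $y<\xi_1$, and let $h_i\triangleq(y-\xi_i)/(\xi_1-y)$. The $i$th fraction in (12) minus $y$ has the sign of $v_i-h_iv_1$. Hence the convex set
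$$\big\{\big((v_i-h_iv_1)_{i\ge2},\ \rho-c\big):(v,c)\in\mathcal S_{\mathrm C}\big\}$$
misses the open positive orthant. By separation, there is a nonzero $(p,\lambda)\ge0$ with
$$\sum_{i\ge2}p_i(v_i-h_iv_1)+\lambda(\rho-c)\le0\quad\text{on }\mathcal S_{\mathrm C}.$$
At an optimal pair for (12), all terms are nonnegative, so they all vanish.

Substituting $(\mathbf 1,0)$ shows that $\sum p_ih_i\ge\sum p_i+\lambda\rho>0$. We normalize $\sum p_ih_i=1$ and obtain
$$\sum_{i\ge2}p_iv_i-v_1+\lambda(\rho-c)\le0\quad\text{on }\mathcal S_{\mathrm C}.\tag{14}$$
The rule $J=Y_1$ has $v_1=0$ and $v_i=1/2$ for $i\ge2$. If $\lambda$ were zero, this rule would violate (14). Thus $\lambda>0$, and the optimal pair has $c=\rho$.

*Step 2: upper bound.* By (14) and permutation invariance, $p$ satisfies the hypothesis of Lemma 3.4(i). The normalization reads
$$\xi_1+\sum_{i\ge2}p_i\xi_i=y\Big(1+\sum_{i\ge2}p_i\Big).$$
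Hence $\max\mathcal I_{\mathrm C}\le y$.

*Step 3: the optimal rule.* The optimal pair maximizes the left side of (14). By (10), for a rule this expression equals a constant plus
$$\mathbb E\int_0^1\frac Jr\Big(Y_1-\sum_{i\ge2}p_iY_i-\lambda r\Big)dr.$$
Since $\lambda>0$, the bracket is nonzero almost everywhere. It is positive exactly under the condition in (13). So every maximizing sequence of rules converges in measure to (13). By dominated convergence in (10), the optimal pair $(v,c)$ is that of (13).

*Step 4: the speeds of agents $2,\dots,n$ are close to each other.* Write (13) as $J=Y_1g_r(Y_2,\dots,Y_n)$. The indicator $g_r$ is nonincreasing in each $Y_i$ and in $r$. For $i\ge2$, (10) gives
$$e_i\triangleq v_i-(1-c)=-\int_0^1\mathrm{Cov}(g_r,Y_i)\,dr\ge0.$$
Let $\psi(r)\triangleq\mathbb E[g_r(Y_2(r),\dots,Y_n(r))]$. This function is nonincreasing and takes values in $[0,1]$. The Boolean function $g_r$ changes at only finitely many $r$. Between these points, differentiating the Bernoulli weights gives the Margulis–Russo identity
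$$r(1-r)\psi'(r)=\sum_{i\ge2}\mathrm{Cov}(g_r,Y_i).$$
Consequently,
$$\sum_{i\ge2}e_i=\int_0^1r(1-r)\big(-\psi'(r)\big)\,dr\le\frac14.\tag{15}$$

*Step 5: attainment.* Suppose agent 1 is adjacent to all others, and let $z$ solve (5) with the constant optimal $v$. Put $\tau_*\triangleq(\xi_1-y)/v_1$ and
$$\ell_1(\tau)\triangleq y+v_1(\tau_*-\tau),\qquad\ell_i(\tau)\triangleq y-v_i(\tau_*-\tau)\quad(i\ge2).$$
Since $v_i\ge h_iv_1$, we have $\ell(0)\le\xi$. Also $z_1\ge\ell_1$ by (5).

For $i\ge2$ and $\tau\le\tau_*$, (15) and $v_i\ge1-c>1/2$ give
$$\mathrm{ave}_i(\ell)=(\tau_*-\tau)\Big(v_1+v_i+\sum_{j\in\mathcal N_i\setminus\{1\}}(e_i-e_j)\Big)\ge0.$$
Let $D\triangleq\max_i(\ell_i-z_i)$. When $D>0$, agent 1 is not a maximizer and is adjacent to every maximizer $i$. Therefore $\mathrm{ave}_i(z)>\mathrm{ave}_i(\ell)\ge0$, and so $\dot z_i=v_i=\dot\ell_i$ at almost all such times.

Thus $\dot D=0$ almost everywhere on $\{D>0\}$. As $D(0)\le0$, we conclude that $D\le0$ on $[0,\tau_*]$, and hence $\underline z(\tau_*)\ge y$. All speeds are positive, so $z$ reaches consensus in finite time, at a value of at least $y$. $\square$

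On a complete graph, the proposition determines both endpoints of $\mathcal I_{\mathrm C}$ for every initial state, each by an optimization over the $n$ parameters in (13).

For general graphs and $\rho<1/2$, define
$$\underline\beta\triangleq\frac{\sqrt{2\rho}-\rho}{2-\rho-\sqrt{2\rho}},$$
$$\overline\beta\triangleq\max\Big\{\frac{2a-a^2}{4-2a+a^2-2b^2}\ :\ 0\le b\le a\le1,\ \ \frac{a^2}2-\frac{a^3-b^3}3\le\rho\Big\}.$$

**Theorem 4.6.** *Consider the uniform protocol, any connected graph and any initial state.*

*(i) If $\rho\ge1/2$, then $\mathcal I_{\mathrm C}=[\underline\xi,\overline\xi]$.*

*(ii) If $\rho<1/2$, then $\mathcal M(\underline\beta)\subseteq\mathcal I_{\mathrm C}\subseteq\mathcal M(\overline\beta)$, and $\overline\beta<1$.*

*(iii) Neither constant in (ii) can be improved. On a complete graph with $n-2$ agents initially at $y_0$, we have $\mathcal I_{\mathrm C}=\mathcal M(\overline\beta)$. For single-outlier states, $\max\mathcal I_{\mathrm C}\to y_0+\underline\beta R$ as $n\to\infty$.*

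**Proof.** Let agent 1 be a top agent. For $a\in(0,1]$, jam when $Y_1=1$ and $r<a$. By (10),
$$c=a^2/2,\qquad v_1=1-a,\qquad v_i=1-c\quad(i\ne1).$$
Take $a=\min\{1,\sqrt{2\rho}\}$. Lemma 3.4(ii), symmetry and the interval property prove (i) and the inner bound in (ii).

Now let $\rho<1/2$, and suppose first that $n=2$. A rule (13) jams when $(Y_1,Y_2)=(1,0)$ and $r<a$, or when $(Y_1,Y_2)=(1,1)$ and $r<b$, for some $0\le b\le a\le1$. For any such $a,b$, (10) gives
$$v_1=1-a+\frac{a^2-b^2}2,\qquad v_2=1-\frac{b^2}2,\qquad c=\frac{a^2}2-\frac{a^3-b^3}3.$$
The fraction in (12) equals $y_0+R(v_2-v_1)/(v_2+v_1)$. By Proposition 4.5, the maximum of $(v_2-v_1)/(v_2+v_1)$ over $\mathcal R_{\mathrm C}$ is therefore $\overline\beta$. It is less than one because $v_1>0$.

For general $n$, a rule induces a two-agent rule for any pair, with the other attempts treated as part of the seed. Hence $v_i\ge v_j(1-\overline\beta)/(1+\overline\beta)$ on $\mathcal R_{\mathrm C}$ for all $i,j$. Lemma 3.4(i) gives the outer bound.

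For the first claim in (iii), apply the optimal two-agent rule to the top agent 1 and the bottom agent $n$. Every other agent has $v_i=1-c>1/2$, so $2v_i\ge v_n-v_1$. This is equivalent to
$$\frac{v_i}{v_i+v_1}\ge\frac{v_n-v_1}{v_n+v_1}=\overline\beta.$$
Thus $y^\sharp\ge y_0+\overline\beta R$, and Proposition 4.5 and symmetry prove the claim.

For the second claim, note that $(1-\sqrt{2c})/(1-c)$ decreases on $[0,1/2]$. Let $\theta$ be its value at $c=\rho$. By (11) and $1-c>1/2$, every $v\in\mathcal R_{\mathrm C}$ satisfies
$$v_j\ge\theta(1-c)\ge\frac{\theta}{n(1+\pi/\sqrt n)}\sum_{i\ne j}v_i.$$
Lemma 3.4(i) applies with equal weights whose sum tends to $\theta$. Since $(1-\theta)/(1+\theta)=\underline\beta$, the claim follows. $\square$

As $\rho\to0$, we have $\beta_{\mathrm B}\sim\sqrt\rho/2$. Both $\underline\beta$ and $\overline\beta$ are asymptotic to $\sqrt{\rho/2}$, because (11) gives $\overline\beta\le\sqrt{2\rho}/(2-\sqrt{2\rho})$.

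The limit $\varepsilon\to0$ makes the hold time short compared with a slot. The next result shows that steering also occurs without this limit.

**Proposition 4.7.** *Consider the uniform protocol with any $\varepsilon$ and $T$ satisfying (1). Let $\rho>1/2$ and $\kappa>2$. Fix an agent $j$, and let $L_j$ be $L$ with row and column $j$ deleted. There is a type C $(\kappa,\rho)$-attack such that, for every integer $N\ge6nV(\xi)/(\alpha T)$,*
$$\mathbb P\big[\|x^*-\xi_j\mathbf 1\|>\varepsilon\|L_j^{-1}\|\big]\le Ne^{-8(\rho-1/2)(\kappa-2)}+e^{-N/(8n)}.\tag{16}$$

**Proof.** Let $k+U_k$ be the attempt time of agent $j$ in slot $k$, and let
$$Q_k\triangleq\max_{0\le l\le k}\sum_{m=l}^{k-1}(U_m-\rho).$$
Jam $(k,k+U_k]$ in each slot, and stop permanently at the first $k$ with $Q_k>\kappa-2$. In any interval, the first and last attacked slots contribute at most 2 to the jamming time. The slots between them contribute at most $\kappa-2$ plus $\rho$ times their number. So (4) holds.

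With $\lambda=8(\rho-1/2)$, Hoeffding's lemma gives $\mathbb E[e^{\lambda(U_m-\rho)}]\le1$. The maximal inequality for nonnegative supermartingales, applied to the sums in reverse order, gives $\mathbb P[Q_k>\kappa-2]\le e^{-\lambda(\kappa-2)}$. Hence the first term in (16) bounds the probability that one of the first $N$ slots is not attacked.

Each maximal interval of motion of an agent has some length $\ell\ge T$, and it meets at most $\ell+2\le3\ell/T$ slots. By (3), at most $3V(\xi)/(\alpha T)\le N/(2n)$ slots contain any motion.

Agent $j$ attempts first in each slot independently with probability $1/n$. By the Chernoff bound, this happens in more than $N/(2n)$ of the first $N$ slots, except with probability at most $e^{-N/(8n)}$.

Outside the two exceptional events, there is therefore an attacked slot without motion in which all agents other than $j$ succeed. In that slot, $x_j=\xi_j$ and $|\mathrm{ave}_i(x)|<\varepsilon$ for all $i\ne j$. Since
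$$L_j\,(x_i-\xi_j)_{i\ne j}=-(\mathrm{ave}_i(x))_{i\ne j},$$
we get $\|x-\xi_j\mathbf 1\|\le\varepsilon\|L_j^{-1}\|$. Range monotonicity completes the proof. $\square$

## 5 Protocols That Cannot Be Steered

We return to the general protocols of Definition 2.1, with hold times (1).

**Theorem 5.1.** *For any connected graph and $\rho\in(0,1)$, the following are equivalent.*

*(i) For every initial state, type C attacks can enforce only $y_0$.*

*(ii) For every initial state, type B attacks can enforce only $y_0$.*

*(iii) The protocol is Poisson.*

*In that case, for each $\kappa$, $x^*\to y_0\mathbf 1$ in probability as $\varepsilon\to0$, uniformly over $(\kappa,\rho)$-attacks of type C.*

**Proof.** Let $N_i(t)$ count the attempts of agent $i$ up to time $t$.

Under (iii), $N_i(t)-\mu_it$ is a martingale for the joint history of the seed and all attempts, and $J$ is predictable. Hence every rule has $v=(1-c)\mathbf 1$. By (4), condition (8) holds with any integer $\gamma\ge(\kappa+1)/(1-\rho)$ and $q=1/\gamma$. Lemma 3.4(i) and Theorem 3.3 now give (i) and the last assertion. Clearly (i) implies (ii).

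Suppose that the attempts of agent $j$ are not Poisson. Watanabe's theorem states that a counting process with unit jumps is Poisson of rate $\mu$ if subtracting $\mu t$ makes it a martingale (Watanabe, 1964; Brémaud, 1981, Chapter II). So $N_j(t)-\mu_jt$ is not a martingale in its own filtration.

Since slots are independent and identically distributed, the martingale property already fails within one slot. There are thus $0\le s<t\le1$ and an event $G$, determined by the attempts of $j$ up to time $s$, such that
$$\mathbb E\big[\big(N_j(t)-N_j(s)-\mu_j(t-s)\big)\,1_G\big]\ne0.$$
The values of this expectation for $G$ and its complement sum to zero. We may therefore assume that it is positive.

Leave the channel free until time $s$, so that all senders are read. If $G$ occurs, jam $(s,t]$ with probability $\rho$. This is a type B rule with $c=\rho(t-s)\mathbb P[G]\le\rho$. Independence gives $v_i=1-c$ for $i\ne j$, whereas $v_j<1-c$.

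If $\xi_j=\overline\xi$, then Lemma 3.4(ii) and the first part of Theorem 3.3 provide an enforceable value above $y_0$. So (ii) fails. $\square$

**Remark 5.2.** Cetinkaya et al. (2020) also allow different periods for different agents. This can let even a type A attacker steer. Suppose agent $i$ makes one independent uniform attempt in each period of length $1/\mu_i$, where the integers $\mu_i$ are not all equal. With probability $\rho$, jam until the first attempt of the slot. Then
$$1-v_i=\rho\int_0^{1/\max_l\mu_l}\ \prod_{l\ne i}(1-\mu_ls)\,ds,$$
so the slowest agents are exactly those with the largest $\mu_i$. If they all start at $\overline\xi$, they remain on top as in the proof of Lemma 3.4(ii). The minimum then rises strictly faster than the maximum falls, and a value above $y_0$ is enforceable.

## 6 Numerical Examples

The numbers below are evaluations of the formulas in Section 4, not simulation results.

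**Table 1.** Bounds on the enforceable fraction of the initial range under the uniform protocol.

| $\rho$ | 0.01 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|
| Type B, inner bound $\beta_{\mathrm B}$ | 0.048 | 0.137 | 0.183 | 0.215 | 0.240 |
| Type C, inner bound $\underline\beta$ | 0.071 | 0.239 | 0.370 | 0.513 | 0.701 |
| Type C, outer bound $\overline\beta$ | 0.074 | 0.258 | 0.390 | 0.522 | 0.703 |

The last two rows differ by at most about $0.02$, so at these ratios the graph and the initial state have little effect on the enforceable fraction. For small tolerances, a sender-aware attacker who jams one tenth of the time controls about a quarter of the initial range on every connected graph.

Next, consider the parameters of the communication-aware example of Cetinkaya et al. (2020). There are six agents, the slot length is $0.001$, and $T=0.001/1.01$, $\varepsilon=0.02$, $\kappa=0.2$, $\rho=0.8$. In slot units, $\kappa=200$.

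For any connected graph and any initial state with $V(\xi)\le100$ in the original units, Proposition 4.7 applies with $N=10^9$. The right side of (16) is then below $10^{-190}$. With the same resources as in that example, a sender-aware attacker can therefore select any agent $j$ and, except with this probability, bring all final states within $\varepsilon\|L_j^{-1}\|$ of its initial state.

## 7 Conclusion

Under uniformly randomized transmissions, a jammer that distinguishes senders can influence what the agents agree on. For common slots and hold times and small tolerances, an attacker with sufficient resources controls only the midpoint, the middle third, or the whole initial range, according to what it hears. Within the class of Definition 2.1, only Poisson timing removes this influence.

Theorem 3.3 characterizes the enforceable interval of the uniform protocol on every connected graph. We have not reduced it to a finite-dimensional formula for type B attacks with $\rho<n/(n+1)$, or for type C attacks with $\rho<1/2$ on general graphs. Sharp bounds for hold times comparable to the slot length also remain open.

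## Appendix A Proof of Lemma 3.1

Let $z$ and $z'$ be two solutions. By (5),
$$\mathrm{ave}_i(z)\,\dot z_i=v_i|\mathrm{ave}_i(z)|\ge\mathrm{ave}_i(z)\,\dot z_i',$$
and the same holds with $z$ and $z'$ exchanged. Hence
$$\frac d{d\tau}V(z-z')=-\sum_i\big(\mathrm{ave}_i(z)-\mathrm{ave}_i(z')\big)(\dot z_i-\dot z_i')\le0.$$
It follows that $z-z'=g(\tau)\mathbf 1$ for a Lipschitz function $g$ with $g(0)=0$. Before consensus, some $\mathrm{ave}_i(z)=\mathrm{ave}_i(z')$ is nonzero, so (5) gives $\dot g=0$ almost everywhere. After consensus, both paths are constant by range monotonicity. This proves uniqueness.

In (ii), the functions $w^m$ are equicontinuous, and by (6) so are the paths. Let $z$ be any subsequential limit. It is range-monotone and satisfies (6) with $w=\int v$. If $\pm\mathrm{ave}_i(z)>0$ on a compact interval, then the corresponding quantity for the $m$th path eventually exceeds $\delta_m$ there. So $z$ satisfies (7) with $\delta=0$. Thus every subsequential limit is a solution, and uniqueness gives (ii).

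For existence, let $\mathrm{sat}$ be the projection onto $[-1,1]$. The equation
$$\dot z_i=v_i\,\mathrm{sat}(\mathrm{ave}_i(z)/\delta),\qquad z(0)=\xi,$$
has a right side that is Lipschitz in $z$. Its solution is a $(\int v,\delta)$-path. Letting $\delta\to0$ in the preceding argument produces a solution of (5).

For (iii), connectivity provides a top agent $i$ with a strictly lower neighbor. Then $\mathrm{ave}_i(z)<0$, so $\dot z_i=-v_i$ at almost all such times. Moreover, $\dot{\overline z}=\dot z_i$ almost everywhere on $\{z_i=\overline z\}$. The minimum is treated in the same way. $\square$

## Appendix B Proof of Lemma 3.2

Agent $i$ moves only during $E_i$, which gives (6).

Suppose that $\mathrm{ave}_i(x)>\varepsilon$ on $[t,t']$. Then $u_i\ge0$ there by (2), and every success of agent $i$ in $[t,t']$ is effective with positive sign. Hence $u_i=1$ on $E_i\cap[t+T_i,t']$. Since $T_i<\varepsilon$, this proves (7) with $\delta=\varepsilon$. The other sign is symmetric.

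Each success contributes exactly $T_i$ to $w_i^\varepsilon(\tau)$, unless its interval is cut short by the next success or by the endpoint $\tau/T$. Let $n_k$ be the number of attempts of agent $i$ in slot $k$. Let $m_k$ count those among them that are followed by another attempt of $i$ within time $T_i$. Since $T_i<1$, the endpoint affects at most two slots, and therefore
$$\sup_{\tau\le H}\Big|w_i^\varepsilon(\tau)-T\sum_{k<\tau/T}\phi_i(k)\Big|\le T_i\sum_{k\le H/T}m_k+2T_i\Big(\sum_{k\le H/T}n_k^2\Big)^{1/2}.$$

The right side does not depend on the attack. As $T_i\to0$, dominated convergence gives $\mathbb E[m_k]=\mathbb E[m_0]\to0$, so the first term tends to zero in mean. The second term has mean $O(\sqrt T)$, because $\mathbb E[n_0^2]<\infty$. $\square$
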